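# Equilibrium Programming Without Proximal Terms: The Query Complexity of the Extremal Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract**

An equilibrium is a fixed point of an extremal, or best-reply, mapping. We ask how often that mapping must be evaluated to reach accuracy $\varepsilon$ when nothing else is observed. For bounded, Lipschitz, monotone variational inequalities on a cube of fixed dimension $d\ge2$, the exact order is $\ln^d(1/\varepsilon)$. Thus nested bisection is optimal, even among randomized methods, and even for gradients of convex functions. For games of the same kind among $d$ players with scalar strategies, the exact order is $\ln^{d-1}(1/\varepsilon)$, even if all players share one convex cost. In neither case can a method be polynomial in $d$ and $\ln(1/\varepsilon)$. For Flåm's problems of saddle type, constant accuracy may take $2^{\Omega(d)}$ evaluations, on instances that his proximal algorithm solves at a linear rate independent of $d$.

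**Key words:** Equilibrium programming, best replies, monotone games, query complexity, nested bisection.

## 1. INTRODUCTION

Many models in optimization and game theory call for a point that is an optimal reply to itself:

$$x^*\in R(x^*),\qquad R(x):=\operatorname{argmin}\{F(x,y):y\in X\}.\tag{1.1}$$

We take $X\subset\mathbb R^d$ compact and convex, with $d\ge2$, and $F$ continuous and convex in $y$. The norm $\|\cdot\|$ is Euclidean. We call $R$ the *extremal mapping* and measure accuracy by the *gap*

$$V(x):=F(x,x)-\min_{y\in X}F(x,y).$$

Flåm (1995) showed how to solve (1.1) under two hypotheses; see also Flåm & Antipin (1997). The problem should be of *saddle type*, meaning that each equilibrium $x^*$ satisfies

$$F(x,x^*)\le F(x,x)\quad\text{for all }x\in X.\tag{1.2}$$

For his explicit algorithm in its Euclidean form, one also requires

$$|F(x',y')-F(x,y')-F(x',y)+F(x,y)|\le\Lambda\|x'-x\|\,\|y'-y\|.\tag{1.3}$$

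His algorithms never evaluate $R$. They add a proximal term to $F$, because plain iteration of $R$ can be unstable. But the failure of one iteration says little about other ways of using $R$. Problem (1.1) involves $F$ only through $R$, and when costs are private, replies may be all that one can observe. Is the proximal term merely convenient, or is it needed for efficient computation?

**Definition** *An **extremal method** knows $X$ and a class containing $F$. It selects points $x\in X$ adaptively, is told the entire set $R(x)$ for each, and finally returns a point of $X$. It may randomize and compute without limit. Its **cost** is the largest number of evaluations it makes. It must succeed with probability at least $1/2$ on every problem in the class.*

Write $L:=\ln(1/\varepsilon)$. We prove the following.

* For monotone variational inequalities on $[-1,1]^d$ whose operator is 1-Lipschitz and bounded by 1, the least cost of attaining $V\le\varepsilon$ is $\Theta(L^d)$ for each fixed $d$. The lower bound holds already for convex minimization. It is explicit in $d$, and exceeds $d^d$ once $L\ge33d^3\ln(10d)$. With proximal terms, $O(d^2\ln(d/\varepsilon))$ minimizations suffice.
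* For games with such an operator, among $d$ players with scalar strategies, the least cost is $\Theta(L^{d-1})$ for each fixed $d$. The lower bound holds already when the players have one common convex cost.
* Under (1.2) and (1.3), with all constants independent of $d$, getting within a fixed distance of equilibrium may cost $2^{\Omega(d)}$.

The main novelty is the lower bound behind the first two statements. We construct smooth convex functions with $d$ nested ridges, such that the signs of the partial derivatives reveal nothing about a ridge until all earlier ridges have been located. Section 2 gives the examples, Section 3 the algorithms and earlier work, and Section 4 the lower bounds.

## 2. EXAMPLES

Until Theorem 2, let $X=[-1,1]^d$. Let $\mathcal M$ consist of the monotone, 1-Lipschitz mappings $m:X\to\mathbb R^d$ with $\|m\|\le1$. Let $\mathcal C$ consist of the convex functions $f$ with $f'\in\mathcal M$. Signs are taken coordinatewise, with values in $\{-1,0,1\}$.

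**Variational inequalities** For $m\in\mathcal M$ put $F(x,y)=\langle m(x),y-x\rangle$. Then (1.2) holds, and so does (1.3) with $\Lambda=1$. The set $R(x)$ is a face of the cube, and knowing it amounts to knowing $\operatorname{sgn}m(x)$. The gap equals $G_d(x)$, where

$$G_k(x):=\sum_{j\le k}\bigl(m_j(x)x_j+|m_j(x)|\bigr).\qquad ♥$$

**Convex minimization** Take $m=f'$ with $f\in\mathcal C$. Then $R(x)$ solves the linearized problem of the Frank–Wolfe method, and $f(x)-\min_Xf\le G_d(x)$. ♥

**Monotone games** Divide the coordinates among $n\ge2$ players. Player $i$ has a cost $f_i$ that is convex and differentiable in her own block. Assume that the own-block gradients form a mapping $m\in\mathcal M$, and put $F(x,y)=\sum_if_i(x_{-i},y_i)$. Then $R(x)$ is the product of the best-reply sets. Convexity gives $V\le G_d$. Smoothness gives $V\ge tG_d-2dt^2$ for $t\in[0,1]$. Hence, for $\varepsilon\le1$,

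$$V(x)\le\varepsilon\quad\Rightarrow\quad G_d(x)\le(2d+1)\sqrt\varepsilon.\tag{2.1}$$

The game has *common cost* if all $f_i$ equal one $f\in\mathcal C$. ♥

One notion of information covers all three examples. Let $0\le q<d$. A **probe of order** $q$ specifies $x\in X$ and a set $S$ of $q$ coordinates. It returns the whole function $\operatorname{sgn}m$ on the slice

$$\{y\in X:\ y_j=x_j\text{ for all }j\notin S\}.$$

In the first two examples, an evaluation of $R$ is a probe of order $0$. In a game whose largest block has size $q$, the set $R(x)$ is determined by $n$ probes of order $q$, since optimality over a box depends only on signs.

## 3. ALGORITHMS

The exact Euclidean form of Flåm's algorithm is

$$\begin{aligned}x^{k+}&=\operatorname{argmin}\{\alpha F(x^k,y)+\tfrac12\|y-x^k\|^2:y\in X\},\\ x^{k+1}&=\operatorname{argmin}\{\alpha F(x^{k+},y)+\tfrac12\|y-x^k\|^2:y\in X\}.\end{aligned}\tag{3.1}$$

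Without proximal terms, one can still bisect on the last coordinate and solve recursively for the others at each trial value.

**Proposition 1** (Nested bisection). *Let $0<\varepsilon\le1/2$. A deterministic method finds, for every $m\in\mathcal M$, a point with $G_d\le\varepsilon$ using $2^{O(d^2)}L^{d-q}$ probes of order $q$. In a monotone game with scalar strategies, the method for $q=1$ can use evaluations of $R$ in place of probes.*

**Proof.** We first note a consequence of Lipschitz continuity. If $Y\subset X$ is convex, $x\in Y$ and $0<\eta\le1$, then

$$\sup_{y\in Y}\langle m(y),x-y\rangle\le2\eta\quad\Rightarrow\quad\sup_{y\in Y}\langle m(x),x-y\rangle\le(4d+2)\sqrt\eta.\tag{3.2}$$

To see this, apply the hypothesis at $x+\sqrt\eta\,(y-x)$ and use $\|y-x\|^2\le4d$.

Put $\eta_d=\varepsilon$ and $\eta_{k-1}=(\eta_k/(8d))^2$. Procedure $k$ receives $x_{k+1},\dots,x_d$ and completes them to a point with $G_k\le\eta_k$. Procedure $q$ needs one probe: the variational inequality on the slice has a solution, and signs identify it.

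For $k>q$, write $\eta=\eta_{k-1}$. Call procedure $k-1$ with $x_k=-1+\eta$ and with $x_k=1-\eta$. If $m_k\ge0$ at the first result, or $m_k\le0$ at the second, that result has $G_k\le2\eta$ and we stop. Otherwise, bisection on $x_k$ produces points $x',x''$ with

$$G_{k-1}(x'),\,G_{k-1}(x'')\le\eta,\qquad|x'_k-x''_k|\le\eta,\qquad m_k(x')<0\le m_k(x'').$$

Now bisect the segment $[x',x'']$ to find $x$ with $|m_k(x)|\le\eta$. If $y\in X$ agrees with $x$ in coordinates $k,\dots,d$, then

$$\langle m(y),x'-y\rangle\le\langle m(x'),x'-y\rangle\le2\eta.$$

The same holds for $x''$, so $\langle m(y),x-y\rangle\le2\eta$. By (3.2),

$$G_k(x)\le(4d+2)\sqrt\eta+2\eta\le\eta_k.$$

Procedure $k$ makes $O(\ln(d/\eta))=O(2^d(L+\ln 8d))$ recursive calls and probes. This gives the stated total. In a scalar game, procedure 1 takes a best reply of the first player. The sign of $m_k$ is needed only where $|x_k|<1$, and there it can be read from the position of the best-reply set relative to $x_k$. ♥

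Proximal terms allow a much better bound. For a variational inequality, the first line of (3.1) returns $x^k-\alpha m(x^k)$ when $x^k$ is interior and $\alpha$ is small. The ellipsoid method with certificates (Nemirovski, Onn & Rothblum 2010), followed by (3.2), then reaches gap $\varepsilon$ after $O(d^2\ln(d/\varepsilon))$ such minimizations.

Best-reply query complexity was studied for finite games by Goldberg & Marmolejo-Cossío (2018). Hough (2026) proved convergence of averaged replies for smooth monotone variational inequalities. Harks (2026) obtained rates on polytopes under a coercivity condition, with lower bounds for prescribed step sizes. Daskalakis & Pan (2014) and Abernethy, Lazarsfeld & Wibisono (2026) showed that fictitious play can be slow. Those lower bounds concern particular schemes. The general bounds of Nemirovski & Yudin (1983) for gradient methods, and of Lan (2013) for linear minimization methods, grow at most linearly with $d$.

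Nested bisection itself is classical; see Shellman & Sikorski (2003). It is known to be suboptimal for contractions in the maximum norm (Chen, Li & Yannakakis 2024) and for order-preserving mappings in dimension at least three (Fearnley, Pálvölgyi & Savani 2022). Closest in spirit to our argument is the squared-logarithmic lower bound of Etessami, Papadimitriou, Rubinstein & Yannakakis (2020) for planar order-preserving mappings, which forces a new inner search at each outer step. We force this through $d$ levels while preserving convexity and smoothness.

## 4. COMPLEXITY

For the construction, *fix $0\le q<d$ and an integer $N\ge(10d)^{3d}$.* Put

$$a=\frac1{10d^2},\qquad t_j=\frac{ja}{d+1}\quad(1\le j\le d),\qquad h_k=N^{-4(d-k)}\quad(0\le k\le d),$$

$$\delta_{d+1}=1,\qquad\delta_k=\frac{\delta_{k+1}h_k^2}{N}\quad(1\le k\le d),\qquad\rho=\frac{\delta_1h_0}{N^2},\qquad r=\frac\rho{N^2}.$$

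Introduce linear coordinates on $\mathbb R^d$ by

$$u_k(x)=\sum_jt_j^{k-1}x_j,\qquad s_k(x)=u_k(x)/\delta_k.$$

The nodes $t_j$ are at least $1/(15d^3)$ apart. So for any subset of them, the absolute values of the coefficients of each Lagrange polynomial sum to at most $(30d^3)^d\le N$. Consequently

$$\|x\|_\infty\le N\max_{k\le n}|u_k(x)|\quad\text{if }x\text{ has at most }n\text{ nonzero entries, }1\le n\le d.\tag{4.1}$$

A bar denotes coordinatewise projection onto $[0,1]$. Let $b(t)=\cos^2(\pi t/2)$ for $|t|\le1$, and $b(t)=0$ elsewhere. Given coefficients $\theta_{k,v}\in[0,1]$, define

$$\varphi_k(s)=\sum_v\theta_{k,v}\prod_{i>k}b\Bigl(\frac{\bar s_i-v_i}{h_k}\Bigr),\qquad e_k(s)=s_k-\varphi_k(s).$$

Here $v=(v_i)_{i>k}$ ranges over the grid of mesh $h_k$ in $[0,1]^{d-k}$. In particular, $\varphi_d$ is a single constant. The products form a partition of unity, with at most $2^d$ nonzero terms at any point.

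Each $\varphi_k$ has values in $[0,1]$ and a Lipschitz gradient. Its first partial derivatives are bounded by $2/h_k$, and its second ones by $5/h_k^2$ almost everywhere. Derivatives with respect to $s_i$ vanish unless $i>k$ and $s_i\in[0,1]$.

The set $\{e_k=0\}$ is the $k$th *ridge*. Solving backwards from $k=d$ shows that the ridges meet in exactly one point $s^*=s(x^*)\in[0,1]^d$. By (4.1), $x^*\in X$. Any other point $y$ gets the **label** $(i,\sigma)$, where $i$ is the first index with $e_i(s(y))\ne0$ and $\sigma$ is the sign of that number. The point $x^*$ gets a label of its own. Finally, with $H(t)=\int_0^t\bar\tau\,d\tau$, set

$$\Phi_0(x)=\sum_k\delta_k\bigl\{4|e_k(s(x))|+H(s_k(x))\bigr\}.$$

We need four lemmas.

**Lemma 1** *The function $\Phi_0$ is convex, and*

$$\Phi_0(x)-\Phi_0(x^*)\ge2\sum_k\delta_k|e_k(s(x))|.\tag{4.2}$$

*Call $\lambda\in[-4,4]^d$ active at $y$ if $\lambda_k=4\operatorname{sgn}e_k(s(y))$ whenever $e_k(s(y))\ne0$. The subgradients of $\Phi_0$ at $y$ are the vectors $(P_\lambda(t_j))_j$ with $\lambda$ active, where*

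$$P_\lambda(t)=\sum_{i=1}^dc_i(\lambda)t^{i-1}.$$

*For fixed $y$, the $c_i$ are affine in $\lambda$, and $|c_i(\lambda)-\lambda_i|\le2$. All subgradients have entries of modulus at most $7$.*

**Proof.** We have $\Phi_0=\max_\lambda\Phi^\lambda$, where $\Phi^\lambda=\sum_k\delta_k\{\lambda_ke_k+H(s_k)\}$. Work in the coordinates $s$, and let $J=\{i:0<s_i<1\}$. Almost everywhere, the Hessian form of $\Phi^\lambda$ in a direction $\xi$ is at least

$$\sum_{i\in J}\Bigl(\delta_i-\sum_{k<i}\frac{20d\,\delta_k}{h_k^2}\Bigr)\xi_i^2\ \ge\ \Bigl(1-\frac{20d^2}N\Bigr)\sum_{i\in J}\delta_i\xi_i^2\ \ge\ 0.$$

Since $\Phi^\lambda$ has a Lipschitz gradient, it is convex. Hence so is $\Phi_0$. Because $\Phi^\lambda$ is affine in $\lambda$, the subgradients of $\Phi_0$ are exactly the gradients of the active $\Phi^\lambda$. The chain rule gives the asserted form, with

$$c_i(\lambda)=\lambda_i+\bar s_i-\sum_{k<i}\frac{\delta_k}{\delta_i}\lambda_k\,\partial_i\varphi_k(s).$$

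Thus $|c_i-\lambda_i|\le1+8d/N\le2$, and $|P_\lambda(t_j)|\le6/(1-a)\le7$.

For (4.2), let $A=\sum_k\delta_k|s_k-s_k^*|$ and $E=\sum_k\delta_k|e_k(s)|$. From

$$|s_k-s_k^*|\le|e_k(s)|+\frac2{h_k}\sum_{i>k}|s_i-s_i^*|$$

we get $A\le E+2dA/N$, so $A\le2E$. As $H$ is 1-Lipschitz, $\Phi_0(x)-\Phi_0(x^*)\ge4E-A\ge2E$. ♥

The next lemma shows that the signs of the subgradients depend on the label alone.

**Lemma 2** *Let $y$ have label $(i,\sigma)$. For $z\in[0,a]^{i-1}$ put $w_z(t)=\prod_l(t-z_l)$.*

(i) *For each such $z$ there is an active $\lambda$ with $P_\lambda=\sigma w_zU$, where $U$ is a polynomial and $U\ge1$ on $[0,a]$.*

(ii) *The sign vectors of the subgradients of $\Phi_0$ at $y$ are exactly the vectors $(\sigma\operatorname{sgn}w_z(t_j))_j$ with $z\in[0,a]^{i-1}$.*

**Proof.** For active $\lambda$ we have $\sigma c_i\ge2$, and $|c_l|\le6$ for all $l$. Therefore

$$\sigma\frac{P_\lambda^{(i-1)}(t)}{(i-1)!}\ \ge\ 2-6\sum_{n\ge1}(da)^n\ \ge\ 1\qquad\text{on }[0,a].\tag{4.3}$$

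If $w_z$ divides $P_\lambda$, the quotient at $t$ is the divided difference $P_\lambda[z_1,\dots,z_{i-1},t]$. By (4.3), $\sigma$ times this quotient is at least $1$ on $[0,a]$. So for (i) it suffices to arrange divisibility. This is automatic if $i=1$.

Let $i>1$ and write $w_z=t^{i-1}-w_0$. Measure a polynomial by the sum of the absolute values of its coefficients. Then $w_0$ has size at most $(1+a)^d-1\le1/(6d)$. For $n\ge i-1$ we have $t^n\equiv t^{n-i+1}w_0$ modulo $w_z$. By induction on $n$, the remainder of $t^n$ has size at most $1/(6d)$.

Fix active values of $\lambda_i,\dots,\lambda_d$. The components $\lambda_1,\dots,\lambda_{i-1}$ are free in $[-4,4]$. Let $\sum_{l<i}\beta_l(\lambda)t^{l-1}$ be the remainder of $\sum_{l\ge i}c_l(\lambda)t^{l-1}$ modulo $w_z$. Then $|\beta_l|\le1$, so the affine mapping

$$(\lambda_l)_{l<i}\ \mapsto\ \bigl(\lambda_l-c_l(\lambda)-\beta_l(\lambda)\bigr)_{l<i}$$

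sends $[-4,4]^{i-1}$ into itself. At a fixed point, $c_l=-\beta_l$ for all $l<i$. Thus $w_z$ divides $P_\lambda$, which proves (i).

By (i), every listed sign vector occurs. Conversely, let $\lambda$ be active. By (4.3), $P_\lambda$ has at most $i-1$ zeros in $[0,a]$, counted with multiplicity. If it has exactly $i-1$, take them as $z$ and apply the first paragraph. If it has fewer, dividing them out leaves a polynomial of constant sign on $[0,a]$. Complete the list of zeros with copies of $0$, replacing one copy by $a$ if the overall sign must be reversed. Since $0<t_j<a$, this gives the required $z$. ♥

We must now smooth $\Phi_0$. Direct averaging would mix positive and negative derivatives, and the sign of the result would reveal their magnitudes. We therefore first separate the two signs by a zone where the derivative vanishes. Put

$$\Phi_1(x)=\min_{\|y-x\|_\infty\le\rho}\Phi_0(y),\qquad\Phi_2(x)=\frac1{(2r)^d}\int_{\|y-x\|_\infty\le r}\Phi_1(y)\,dy,\qquad f=\frac rN\,\Phi_2.$$

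**Lemma 3** *The restriction of $f$ to $X$ belongs to $\mathcal C$, and $|\Phi_2-\Phi_0|\le14d\rho$. If two choices of coefficients give the same labels on $\{y:\|y-x\|_\infty\le2\rho\}$, they give the same $\operatorname{sgn}f'(x)$.*

**Proof.** The function $\Phi_1$ is the infimal convolution of $\Phi_0$ with the indicator of a cube. So it is convex, and $g\in\partial\Phi_1(x)$ if and only if some $y$ satisfies

$$\|x-y\|_\infty\le\rho,\qquad g\in\partial\Phi_0(y),\qquad x_j-y_j=\rho\operatorname{sgn}g_j\ \text{ whenever }g_j\ne0.\tag{4.4}$$

Subgradient entries are bounded by $7$. This gives $|\Phi_2-\Phi_0|\le7d(\rho+r)$ and $\|\Phi_2'\|\le7\sqrt d$. The averaging densities at $x$ and $x'$ differ by at most $\|x-x'\|_1/r$ in integral norm, so $\Phi_2'$ is Lipschitz with constant $7d/r$. The first two assertions follow. We prove the last in three steps.

*Labels determine the signs of $\Phi_1'$ almost everywhere.* Let $\Phi_1$ be differentiable at $x$. If $\|x-x^*\|_\infty\le\rho$, then $x$ minimizes $\Phi_1$ and the gradient is zero. Otherwise, (4.4) and Lemma 2(ii) describe the set $\operatorname{sgn}\partial\Phi_1(x)$ entirely in terms of the labels within distance $\rho$ of $x$.

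*Nonzero entries of $\Phi_1'$ have modulus at least $1/N$.* Let $g=\Phi_1'(x)\ne0$ and take $y$ as in (4.4). Then $y\ne x^*$. Choose $z$ representing $\operatorname{sgn}g$ as in Lemma 2(ii). The subgradient supplied by Lemma 2(i) has the same signs as $g$, so it also satisfies (4.4). By differentiability, it equals $g$. Thus the polynomial $P$ of degree less than $d$ with $P(t_j)=g_j$ has the form $\sigma w_zU$, for *every* $z$ representing $\operatorname{sgn}g$.

If some $z_l$ were not a node $t_j$, we could move it through a small interval without changing these signs. Then $P$ would have infinitely many zeros, contradicting $g\ne0$. So every $z_l$ is a node, and each nonzero $g_j$ satisfies

$$|g_j|\ge|w_z(t_j)|\ge(15d^3)^{-d}\ge1/N.$$

*Opposite signs are separated.* Let $g,g'$ be gradients of $\Phi_1$ at $x,x'$, with $g_j>0>g'_j$. Take $y,y'$ as in (4.4). Monotonicity of $\partial\Phi_0$ gives

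$$14d\,\|x-x'\|_\infty\ \ge\ \langle g-g',x-x'\rangle\ \ge\ \langle g-g',(x-y)-(x'-y')\rangle\ \ge\ 4\rho/N.$$

In the last inner product, every coordinate contributes a nonnegative amount by (4.4), and coordinate $j$ contributes at least $4\rho/N$. It follows that $\|x-x'\|_\infty>2r$.

Consequently $\partial_j\Phi_1$ never takes both signs in one averaging cube. The sign of its average is therefore determined by its signs almost everywhere in that cube. The first step completes the proof. ♥

Now set $\theta_{k,v}=0$ for $k\le q$, and draw all other coefficients independently and uniformly from $\{1/N,2/N,\dots,1\}$. Write $|s|_k=\max_{i>k}|s_i|$, with $|s|_d=0$.

We account for information by means of a *referee*, who receives at most $N$ points $p\in[0,1]^d$ in succession. Each point enters at level $q+1$. At level $k$ the referee proceeds as follows.

1. He *tests* $p$, announcing whether $e_k(p)>N^{-2}$, $e_k(p)<-N^{-2}$, or $|e_k(p)|\le N^{-2}$. The last outcome is a *hit*.
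2. After a hit, he discloses every $\theta_{k,v}$ with $|v-p|_k\le2h_k$.
3. The hit is *fresh* if no earlier hit $p'$ at level $k$ has $|p-p'|_k\le4h_k$. If the hit is fresh and $k<d$, he passes $p$ to level $k+1$. In all other cases he is finished with $p$.

The *record* consists of the submitted points and all announcements and disclosures.

**Lemma 4** (i) *Once $p$ has been processed, the record determines the label of every $y$ with $\|\bar s(y)-p\|_\infty\le h_0$. If $|e_k(p)|\le N^{-2}/2$ for all $k>q$, then a hit has occurred at level $d$.*

(ii) *Suppose at most $n\le N$ points are submitted, each determined by the preceding record. Then a hit at level $d$ has probability at most $n(\log_3N)^{-(d-q)}$.*

**Proof.** (i) By following earlier hits backwards, we see that every hit at level $k$ lies within $|\cdot|_k$-distance $4Nh_k$ of a fresh one. Start with $p^{q+1}=p$. Whenever $p^k$ was a hit at level $k<d$, choose such a fresh hit as $p^{k+1}$. That point has been tested at level $k+1$.

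Let $s\in[0,1]^d$ satisfy $\|s-p\|_\infty\le h_0$. Since $5Nh_{k-1}+4Nh_k\le5Nh_k$, induction along this chain gives $|s-p^k|_{k-1}\le5Nh_{k-1}$. Hence

$$|e_k(s)-e_k(p^k)|\le\frac{2d}{h_k}\,5Nh_{k-1}=\frac{10d}{N^3}\le\frac{N^{-2}}2.\tag{4.5}$$

Take $s=\bar s(y)$. For $k\le q$, the number $e_k(s(y))=s_k(y)$ is known. If $p^k$ was a hit, every coefficient entering $\varphi_k(s)$ has been disclosed, because $5Nh_{k-1}\le h_k$. So $e_k(s(y))$ is again known.

If $p^k$ was not a hit, (4.5) shows that $e_k(s)$ has the announced nonzero sign. So does $e_k(s(y))$, since $\varphi_k(s(y))=\varphi_k(s)\in[0,1]$. The chain ends either in this way or with a hit at level $d$. In both cases the label of $y$ is determined.

For the second assertion, apply (4.5) with $s=p$. It shows that every test along the chain was a hit.

(ii) Let $n_q$ count the submitted points, and for $k>q$ let $n_k$ count the fresh hits at level $k$. There are $n_{k-1}$ tests at level $k$. Fix $k>q$ and condition on the coefficients at all other levels.

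At any moment, the array $\theta_k$ is uniformly distributed on the set $\Omega$ of arrays consistent with the record. Let $\nu$ be the number of its entries not yet disclosed, and put

$$\Delta=\nu\ln N-\ln|\Omega|.$$

This quantity is nonnegative and starts at zero. Any announcement lowers $\ln|\Omega|$, in conditional expectation, by the entropy of that announcement. A test has three outcomes, so it raises $\Delta$ by at most $\ln3$ in expectation. A disclosure of $l$ new entries has entropy at most $l\ln N$, so it does not raise $\Delta$ in expectation.

After a fresh hit, all $l$ disclosed entries are new, and they include every entry that affects $\varphi_k(p)$. One of them has weight at least $2^{-d}$ in $\varphi_k(p)$. Since $2^{-d}/N>2N^{-2}$, at most one value of this entry is compatible with the hit, given the others. So the disclosure has at most $N^{l-1}$ possible outcomes, and it lowers $\Delta$ by at least $\ln N$ in expectation.

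Summing over the boundedly many steps yields

$$0\le(\ln3)\,\mathbb En_{k-1}-(\ln N)\,\mathbb En_k.$$

Remove the conditioning and combine these inequalities for $k=q+1,\dots,d$. We obtain $\mathbb En_d\le n(\log_3N)^{-(d-q)}$. The first hit at level $d$ is fresh, so (ii) follows. ♥

**Theorem 1** (Lower bound for smooth convex functions). *Let $d\ge2$, $0\le q<d$ and $L=\ln(1/\varepsilon)\ge33d^3\ln(10d)$. Suppose a randomized method makes at most $T$ probes of order $q$. Suppose also that for every $f\in\mathcal C$ it returns, with probability at least $1/2$, a point $x\in X$ with $f(x)-\min_Xf\le\varepsilon$. Then*

$$T+1\ \ge\ \frac12\Bigl(\frac L{13d^2}\Bigr)^{d-q}.$$

**Proof.** Take $N=\lfloor\exp(L/(11d^2))\rfloor$. Then

$$N\ge(10d)^{3d},\qquad\log_3N\ge\frac L{13d^2},\qquad N\ge(\log_3N)^d.$$

We may therefore assume $T+1\le N$. The definitions give $\rho=N^{-4d^2-d-2}$, and so

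$$\varepsilon\le N^{-11d^2}\le N^{-8d^2-2d-7}=r\rho/N.\tag{4.6}$$

Run the method on the random function $f$ constructed above. Fix its own random choices so that it succeeds with probability at least $1/2$ over the coefficients.

We show that one submission to the referee answers one probe $(x,S)$. The affine space $x+\mathbb R^S$ contains exactly one point $x^S$ with $u_1=\dots=u_q=0$. (If $q=0$, this point is $x$.) Submit $p=\bar s(x^S)$, and consider any point $x'$ of the probed slice.

Suppose first that $|u_k(x')|>2d\rho$ for some $k\le q$. Then $u_k$ has no zero on the cube of radius $2\rho$ about $x'$. The labels on that cube are thus independent of the random coefficients.

Otherwise, (4.1) gives $\|x'-x^S\|_\infty\le2dN\rho$. Every $y$ in that cube then satisfies

$$\|\bar s(y)-p\|_\infty\le3d^2N\rho/\delta_1\le h_0,$$

and Lemma 4(i) supplies its label.

In both cases Lemma 3 shows that the record determines $\operatorname{sgn}f'(x')$. Hence it determines the whole answer to the probe, and with it the method's next action.

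When the method returns $x$, submit one more point, $p=\bar s(x)$. If the method has succeeded, (4.6) gives $\Phi_2(x)-\Phi_2(x^*)\le\rho$. By Lemma 3, $\Phi_0(x)-\Phi_0(x^*)\le30d\rho$. By (4.2), for every $k$,

$$|e_k(p)|\le|e_k(s(x))|\le15d\rho/\delta_1\le N^{-2}/2.$$

So success implies a hit at level $d$. Lemma 4(ii) now gives $1/2\le(T+1)(\log_3N)^{-(d-q)}$, as required. ♥

**Corollary** (Optimality of nested bisection). *Consider extremal methods that attain $V\le\varepsilon$ on $X=[-1,1]^d$, $d\ge2$.*

(a) *For variational inequalities with $m\in\mathcal M$, the least cost is $\Theta(L^d)$ as $\varepsilon\to0$ with $d$ fixed. The same holds for the subclass $m=f'$, $f\in\mathcal C$.*

(b) *For the monotone games of Section 2 with scalar strategies, the least cost is $\Theta(L^{d-1})$ as $\varepsilon\to0$ with $d$ fixed. The same holds for the subclass with common cost.*

(c) *For common-cost games with $n\ge2$ players whose largest block has size $q$, the cost is at least*

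$$\frac1n\Bigl[\frac12\Bigl(\frac L{39d^2}\Bigr)^{d-q}-1\Bigr]\qquad\text{whenever }L\ge99d^3\ln(10d).$$

**Proof.** Proposition 1 gives the upper bounds. The lower bound in (a) is Theorem 1 with $q=0$. In (c), by (2.1), $V(x)\le\varepsilon$ implies

$$f(x)-\min_Xf\le(2d+1)\sqrt\varepsilon\le\varepsilon^{1/3}.$$

Each evaluation of $R$ can be answered by $n$ probes, so Theorem 1 applies with $L/3$ in place of $L$. Taking $q=1$ gives the lower bound in (b). ♥

By (c), even two players with equally large blocks and a common convex cost admit no extremal method polynomial in $d$ and $L$.

We finally drop monotonicity and keep (1.2) and (1.3). From here on, $X=[0,d^{-1/2}]^d$, a cube of diameter $1$. We use the following result of Rubinstein (2016, Corollary 4.4 of the arXiv version), which builds on Hirsch, Papadimitriou & Vavasis (1989). *There are constants $K$ and $\varepsilon_0\in(0,1)$ such that any randomized algorithm that, with bounded error probability, finds $x$ with $\|B(x)-x\|\le\varepsilon_0$ for every $K$-Lipschitz $B:X\to X$ needs $2^{\Omega(d)}$ evaluations of $B$.*

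**Theorem 2** (Exponential cost for saddle type). *There are absolute constants $\mu,\Lambda>0$ and, for each $d$, a class of problems on $X$ with the following properties.*

(i) *Condition (1.3) holds. Each $F(x,\cdot)$ is quadratic, with Hessian between $2\mu I$ and $4I$. The equilibrium $x^*$ is unique, and*

$$F(x,x)-F(x,x^*)\ge\mu\|x-x^*\|^2\quad\text{for all }x\in X.\tag{4.7}$$

(ii) *Algorithm (3.1) with $\alpha=1/(2\Lambda)$ converges linearly to $x^*$, at a rate independent of $d$.*

(iii) *Every extremal method that returns a point within distance $1/20$ of $x^*$ has cost $2^{\Omega(d)}$.*

**Proof.** Let $2\mu=(\varepsilon_0/20)^2$. Given a $K$-Lipschitz $B:X\to X$ and *any* point $x^*\in X$, put

$$Q(x,y)=\|B(x)-x^*\|^2\|y-x^*\|^2-\langle B(x)-x^*,y-x^*\rangle^2,\qquad A(x)=Q(x,x),$$

$$F(x,y)=Q(x,y)+\tfrac12A(x)\|y-B(x)\|^2+(2\mu-A(x))_+\|y-x^*\|^2.$$

(i) We have $0\le A\le1$ and $A/2+(2\mu-A)_+\ge\mu$. Since $Q(x,\cdot)$ has Hessian between $0$ and $2I$, the Hessian bounds follow. The gradient of $F$ in $y$ is Lipschitz in $x$, with a constant depending only on $K$. This gives (1.3). Moreover,

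$$F(x,x^*)\le A(x)/2,\qquad F(x,x)\ge A(x)+(2\mu-A(x))_+\|x-x^*\|^2.$$

These inequalities yield (4.7), so no point other than $x^*$ is an equilibrium. And $x^*$ is one, because $F\ge0=F(x^*,x^*)$.

(ii) We follow the proof of Theorem 2 in Flåm (1995). Use strong convexity of the two objectives in (3.1), comparing their minimizers with $x^{k+1}$ and $x^*$ respectively. Add the inequalities and apply (1.3) and (4.7). The result is

$$\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2\ \ge\ \tfrac12\|x^{k+}-x^k\|^2+2\alpha\mu\|x^{k+}-x^*\|^2.$$

The right side is at least $\min\{1/4,\alpha\mu\}\|x^k-x^*\|^2$.

(iii) If $A(x)\ge2\mu$, then $F(x,\cdot)$ vanishes exactly at $B(x)$, so $R(x)=\{B(x)\}$. Now $\sqrt{A(x)}$ is twice the area of the triangle with vertices $x,B(x),x^*$. Hence $A(x)\ge2\mu$ whenever $\|B(x)-x\|>\varepsilon_0$ and $x^*$ is farther than $1/20$ from the line through $x$ and $B(x)$.

The points of $X$ within $1/20$ of a given line are covered by ten balls of radius $1/10$. They occupy a fraction of $X$ that is at most $10(\sqrt{2\pi e}/10)^d\le10\cdot2^{-d}$.

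Take a method of cost $T$. Run it for at most $T$ evaluations, answering $\{B(x)\}$ at each query $x$. Let $W$ be the event that some query has $\|B(x)-x\|\le\varepsilon_0$. Draw $x^*$ uniformly from $X$, independently of this run.

Outside $W$, and except with probability $10(T+1)2^{-d}$, the point $x^*$ is farther than $1/20$ from all the lines concerned and from the output. In that case the run is a valid run on $F$, and it fails. Thus, for every $B$,

$$\Pr(W)\ge\tfrac12-10(T+1)2^{-d}.$$

So either $T+1\ge2^d/40$, or $\Pr(W)\ge1/4$ for every $B$. In the second case, a constant number of repetitions finds an approximate fixed point of $B$ with bounded error probability. Rubinstein's bound then gives $T=2^{\Omega(d)}$. ♥

The functions used in Theorem 1 are not strictly convex. No adversarial breaking of ties is involved, however, since the method is shown every optimal reply. We do not know whether the same exponents hold for strongly convex costs, with $L$ including the logarithm of the condition number. For games in which several players have vector strategies, we have proved only a lower bound, and the exact order remains open.
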